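# How Large Must a Timestomping Lie Be in Age-Sensitive Gossip Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fully connected gossip network of $n$ nodes in which an adversary forges timestamps at a fixed number $k$ of nodes. The known attack raises the expected age from $\Theta(\log n)$ to $\Theta(n)$ by moving timestamps forward by $\Theta(n)$. We determine how far these lies can be shortened. Our adversary may send a file with a timestamp at most $\delta$ larger than one with which it received that file.

If the adversary is oblivious, i.e., treats packets by independent random choices, the worst-case age is $\Theta(\log n+\delta)$ for $\delta\le n$. Linear age then needs lies of linear size. If the adversary reads and remembers packets and pools what its nodes hear, there is a sharp threshold. For $\delta=\beta\ln n$ with fixed $\beta$, the worst-case age is $(1+o(1))\ln n$ when $\beta<1$. It is $n^{\kappa_k\beta+o(1)}$ when $\beta>1$, where $\kappa_k=(2k+1-\sqrt{4k+1})/2$. The smallest lie that forces linear age is therefore asymptotic to $\frac{3+\sqrt5}{2}\ln n$ with one infected node, and to $\ln n$ with two or more. These two values are unchanged if the adversary stores only one packet and must accept every source update.

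For the known meddler in the middle and unidirectional ring attacks, lies of linear size remain necessary even for an adversary that reads packets.

## I. Introduction

Gossip protocols keep replicated data current through repeated random exchanges between nodes [1]. When a node is offered a file, it keeps whichever version has the later timestamp. A node that forges timestamps, which is called *timestomping*, can therefore make other nodes trade fresh files for stale ones. Earlier work on malicious gossip, such as [2], aims to stop false updates from being accepted. Here all files are genuine, and only their timestamps are false.

The damage is measured by the age of information. Without an adversary, the age is of order $\log n$ in a fully connected network (FCN) [3], [4] and of order $\sqrt n$ in a ring [5]. Reference [6] expresses the age in any network as a first passage time. Kaswan and Ulukus [7], [8] show that one infected node raises the age of an FCN to order $n$. They also obtain age of order $n$ from a meddler in the middle (MITM), and at the first $O(\sqrt n)$ nodes after an infected node in a unidirectional ring network (URN). Reference [9] studies timestomping between a single cache and a user.

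The adversary of [8] does not read packets. In its best attack, it holds a file for a time of order $n$ and stamps every outgoing copy with the current time. Its lies are thus as large as the age they cause. The survey [10, Sec. V] asks about adversaries that inspect packets, and about less extreme changes of timestamps.

In this paper, we bound the size of each lie by $\delta$ and find the lie needed for linear age. We first show that lies below $(1-\epsilon)\ln n$ do not even change the leading constant of the age in an FCN.

Above $\ln n$, a forged packet can travel through the network and come back in time to be stamped as current again. An adversary that recognizes its own packets can then add up many small lies. We find the exact exponent of the resulting age by giving an attack and a matching bound for all strategies. With one infected node, the age jumps from $\ln n$ to more than $n^{0.38}$ as $\delta/\ln n$ crosses $1$. With two cooperating nodes, it jumps directly to $\Omega(n)$.

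We then show that oblivious adversaries, the class studied in [8], need lies of order $n$. Reading packets therefore shortens the required lie exponentially. No such saving is possible in the MITM and URN attacks.

We use time reversal as in [6], and a path count that is standard for branching processes [11]. Our main tool is an exact product martingale for the nodes ranked by timestamp. The ranking resembles the lookdown construction [12], and the product form was suggested by the family sizes in a birth process with immigration [13]. No result of [11]–[13] is needed.

Throughout, $n\to\infty$ with $k$ and $\beta$ fixed, and constants may depend on $k$ and $\beta$.

## II. System Model and Martingale Characterization

We use the FCN of [8] with $\lambda=1$. There are $k\ge1$ infected nodes, including node $n$, and $N=n-k$ regular nodes. Put
$$\nu=\frac1{n-1},\qquad \sigma=\frac{n-1}{n}.$$
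Each node transmits to each other node at rate $\nu$. The source sends a new, correctly stamped file to each node at rate $1/n=\nu\sigma$. All these Poisson processes are independent. Initially, every node holds a file generated and stamped at time $0$.

A regular node accepts a packet exactly when its stamp exceeds the stored stamp $U_j(t)$. The *age* $X_j(t)$ is the time since the stored file was generated. The *claimed age* is $Y_j(t)=t-U_j(t)$.

When an infected node transmits at time $t$, the adversary may send nothing. Otherwise, it sends a file that it received earlier with some stamp $u$, from the source or a regular node, and gives it a stamp of at most $\min\{t,u+\delta\}$. The initial packet counts as received. Transmissions between infected nodes are ignored. We consider three kinds of adversary.

- An *adaptive* adversary may use the whole past and any packet received at any infected node.
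- A *restricted* adversary is adaptive, but stores a single packet, which it must replace whenever the source updates an infected node. For $k=1$, these are the storage rules of [8].
- An *oblivious* adversary keeps one packet at each infected node and accepts all source updates. Each transmission from a regular node to an infected node gets a random label: accept, reject, or compare stamps as usual. Each outgoing transmission gets a random shift $d\in[-\infty,\delta]$ and carries the stamp $\min\{t,U+d\}$, where $U$ is the stored stamp. Labels and shifts are independent, with laws that may depend on the time and the link. The $(p,q)$ adversary of [8] is of this kind, with $\delta=\infty$.

The network age under a given adversary is
$$v=\limsup_{t\to\infty}\frac1t\int_0^t\frac1N\sum_{j\text{ regular}}\mathbb E[X_j(s)]\,ds .$$
Let $V(\delta)$ and $V_{\rm obl}(\delta)$ be its suprema over adaptive and oblivious adversaries.

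The *history* of a stored packet is the chain of transmissions that brought it from the source or from the initial state. In this chain, a transmission by the adversary is preceded by the reception that justified its stamp. For an oblivious adversary, this is the reception that filled the buffer. If the history at node $j$ contains $b_j(t)$ transmissions by the adversary, then
$$X_j(t)\le Y_j(t)+\delta\, b_j(t).\tag{1}$$

An *injection* is a transmission from the source or an infected node to a regular node. A packet *returns* when a regular node holding it transmits to an infected node. A *regular path* is a time-increasing chain, possibly empty, of transmissions between regular nodes. By the acceptance rule, $U_j(t)$ is the maximum of $0$ and the stamps of all injections from which a regular path reaches $j$ by time $t$.

We use the Mecke formula [14, Ch. 4]. For a Poisson process $\omega$ of intensity $\Lambda$ and $f\ge0$, it states that
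$$\mathbb E\sum_{e\in\omega}f(e,\omega)=\int\mathbb E f(e,\omega\cup\{e\})\,\Lambda(de).$$
The same holds for tuples of distinct points, with the product intensity.

**Lemma 1.** *Under every adversary, $Y_j(t)\le Y_j^0(t)$ for each regular node $j$. Here $Y^0_j(t)$ depends only on the times of transmissions from the source to regular nodes and between regular nodes, and $\mathbb E[Y_j^0(t)]\le\ln n+O(1)$.*

**Proof:** Let $Y_j^0(t)$ be the time since the last source injection with a regular path to $j$, or $t$ if there is none. Then $Y_j\le Y_j^0$. Thinning the regular links to rate $1/n$ can only increase $Y_j^0$.

Going backward from $t$, consider the set of nodes with a regular path to $j$. At size $m$, it grows at rate $m(N-m)/n$ and is hit by the source at rate $m/n$. It thus reaches size $m$ without being hit with probability $(N-m+1)/N$. Hence
$$\mathbb E[Y_j^0(t)]\le\sum_{m=1}^N\frac{N-m+1}{N}\cdot\frac{n}{m(N-m+1)}=\ln n+O(1).\qquad\blacksquare$$

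We next study the probability that a given collection of packets never returns. Call these packets *marked*. Copies inherit marks, and equal stamps will always have equal marks. Rank the regular nodes by decreasing stamp. Let $c_l=1$ if the packet at rank $l$ is marked, and $c_l=0$ otherwise. For $\theta>0$, define
$$w_l(c)=\frac{l-1+\theta}{l-1+\theta+kc},\qquad H_\theta=\prod_{l=1}^Nw_l(c_l).$$
Thus $H_\theta\le1$, with equality when there are no marks. Let $I$ be the indicator that no marked packet has returned so far.

**Lemma 2.** *Suppose that all injections carry the current time. Suppose that each regular node receives unmarked injections at rate $\nu\alpha_0$ and marked ones at rate $\nu\alpha_1$. Let $\theta>0$ satisfy*
$$\theta=\alpha_0+\alpha_1\frac{\theta}{\theta+k}.\tag{2}$$
*Let $m$ count the regular nodes whose stamps exceed a fixed time no later than the present. For any function $G$, the drift of $IH_\theta G(m)$ is*
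$$IH_\theta\Big[-N\nu(\alpha_0+\alpha_1-\theta)\,G(m)+R\,\big(G(m+1)-G(m)\big)\Big],\tag{3}$$
*where $R\ge\nu(N-m)(m+\theta)$, and $R=0$ when $m=N$.*

**Proof:** A transmission from rank $i$ to rank $j>i$ deletes the $j$th letter of the word $c_1\cdots c_N$ and inserts a copy of $c_i$ at position $i+1$. This is also correct for equal stamps, where the word does not change. An injection is the same move with $i=0$ and the letter given by its mark. Transmissions to a smaller rank have no effect.

Inserting the letter $c$ in this way multiplies $H_\theta$ by
$$\frac{w_{i+1}(c)P_{i,j}}{w_j(c_j)},\qquad\text{where}\quad P_{i,j}=\prod_{l=i+1}^{j-1}\frac{w_{l+1}(c_l)}{w_l(c_l)}\ge1.\tag{4}$$
For $1\le i<j$, the definition of $w$ gives
$$(i+\theta)P_{i,j}=(i+\theta+kc_i)\,w_{i+1}(c_i)P_{i,j},$$
$$(i-1+\theta)P_{i-1,j}=(i-1+\theta+kc_i)\,w_{i+1}(c_i)P_{i,j}.$$
The difference of these two expressions is $w_{i+1}(c_i)P_{i,j}$. Also, (2) says that $\alpha_0w_1(0)+\alpha_1w_1(1)=\theta$. For $0\le r<j$, the following sum therefore telescopes:
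$$\big(\alpha_0w_1(0)+\alpha_1w_1(1)\big)P_{0,j}+\sum_{i=1}^rw_{i+1}(c_i)P_{i,j}=(r+\theta)P_{r,j}.\tag{5}$$

Take $r=j-1$. The rates of the moves into rank $j$, weighted by (4), sum to $\nu(j-1+\theta+kc_j)$. The unweighted rates sum to $\nu(j-1+\alpha_0+\alpha_1)$. In addition, rank $j$ sets $I$ to zero at rate $\nu kc_j$. Each rank thus contributes $\nu(\theta-\alpha_0-\alpha_1)$, which gives the first term of (3).

The count $m$ increases exactly in the moves with $i\le m<j$. By (5), their weighted rate is
$$R=\nu\sum_{j>m}\frac{(m+\theta)P_{m,j}}{w_j(c_j)}\ge\nu(N-m)(m+\theta).\qquad\blacksquare$$

We apply the lemma in three modes. Source packets are never marked.

| Infected nodes | $(\alpha_0,\alpha_1)$ | $\theta$ | $N\nu(\alpha_0+\alpha_1-\theta)$ |
|---|---|---|---|
| silent | $(\sigma,0)$ | $\sigma$ | $0$ |
| send unmarked packets | $(\sigma+k,0)$ | $\sigma+k$ | $0$ |
| send marked packets | $(\sigma,k)$ | $\theta_*$ | $\hat\kappa$ |

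Here $\theta_*$ is the positive root of $\theta^2=\sigma(\theta+k)$. Consequently,
$$\hat\kappa=\kappa_k+O(1/n),\qquad\kappa_k=\frac{2k+1-\sqrt{4k+1}}2.\tag{6}$$

We also need two facts about $H_\theta$.

**(F1)** Changing $\theta$ within $[1/2,k+1]$ changes $H_\theta$ by a bounded factor. Indeed, $0\le\partial_\theta\ln w_l(c)\le k/(l-\frac12)^2$, which is summable in $l$.

**(F2)** Erasing marks at ranks $l\ge N/2+1$ multiplies $H_\theta$ by at most $e^k$. Indeed, there are at most $N/2$ such ranks, and each has $\ln(1/w_l(1))\le 2k/N$.

The *reference network* has the same transmission times as the actual network, but every transmission from an infected node carries the current time. It does not depend on the adversary's strategy.

**Lemma 3.** *(a) Suppose that an actual injection at time $r$ carries the stamp $r$. Whenever a regular node has stamp $r$ in the reference network, it holds this injection in the actual network.*

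*(b) Let $A(r)$, determined by the past, be the age of the file that node $n$ would send with stamp $r$ at time $r$. Put $A(r)=0$ if it would not use that stamp. Then, for large $n$,*
$$v\ge\frac1{4k+4}\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[A(r)]\,dr .$$

**Proof:** If the reference stamp is $r$, then the injection at $r$ is the last one with a regular path to the node. All earlier injections have actual stamps below $r$. This proves (a).

For (b), mark only the injection at time $r$ in the reference network, and take $\theta=\sigma+k$. By Lemma 2, $IH_\theta$ is a bounded martingale that starts at $\theta/(\theta+k)$. The marks eventually disappear, so the packet returns with probability $k/(\theta+k)\ge k/(2k+1)$.

Let $F(t)$ be the fraction of regular nodes holding this packet in the reference network. It returns at rate $kN\nu F\le kF$, so $\mathbb E\int_r^\infty F\,dt\ge1/(2k+1)$. The law of $F(r+\cdot)$ depends neither on $r$ nor on the past. Hence $\mathbb E\int_r^{r+D}F\,dt\ge1/(2k+2)$ for some finite $D=D(n)$.

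By (a), this injection contributes at least $A(r)\int_r^{r+D}F\,dt$ to the time integral of the average age. Different injections have different stamps, so their contributions add. Node $n$ injects at rate $N\nu\ge1/2$, and (b) follows. $\blacksquare$

## III. Fully Connected Network

### A. FCN Case 1: Adaptive Adversary, $\beta<1$

In this case, forged packets return too slowly for the lies to accumulate.

**Theorem 1.** *Every adversary, with any $\delta$, has $v\ge(1-o(1))\ln n$. If $\delta\le\beta\ln n$ with $0<\beta<1$, then $V(\delta)=(1+o(1))\ln n$.*

**Proof:** Merge the infected nodes into one vertex $\mathcal A$. Its links to and from each regular node have rate $k\nu$. Write $\lambda_{xy}$ for the link rates. Put $g(\mathcal A)=k$, and $g(x)=1$ for regular $x$, so that the source reaches $x$ at rate $g(x)/n$. For $z\ge1$ and $\mu=1+k^2\nu z$, every vertex $y$ satisfies
$$\sum_xg(x)\lambda_{xy}z^{\mathbb 1\{x=\mathcal A\}}\le\mu\, g(y).$$

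Weight each route by the product of its rates, with a factor $z$ for each departure from $\mathcal A$. By induction, the routes from the source to a regular node $j$ with $\ell$ gossip hops have total weight at most $\mu^\ell/n$. Those starting from the initial state have total weight at most $\mu^\ell$.

The actual history is one of the time-increasing chains along these routes. Summing over all such chains with the Mecke formula gives, for $\xi>\mu$,
$$\mathbb E\big[e^{-\xi X_j(t)}z^{b_j(t)}\big]\le\sum_{\ell\ge0}\Big(\frac{\mu^\ell}{n\,\xi^{\ell+1}}+e^{-\xi t}\frac{(\mu t)^\ell}{\ell!}\Big)=\frac1{n(\xi-\mu)}+e^{-(\xi-\mu)t}.\tag{7}$$

Fix $\xi>1$ and take $z=1$. Jensen's inequality gives $\xi\,\mathbb E[X_j(t)]\ge\ln n-O(1)$ for all large $t$. Since $\xi$ can be arbitrarily close to $1$, the lower bound follows.

For the upper bound, fix $1<\xi<\zeta<1/\beta$ and take $z=e^{\zeta\delta}$. Then $z=o(n)$, so $\mu\to1$. By (1), $z^{b_j}\ge e^{\zeta(X_j-Y_j)}$. Jensen's inequality, (7) and Lemma 1 give, for all large $t$,
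$$(\zeta-\xi)\,\mathbb E[X_j(t)]\le\zeta\,\mathbb E[Y_j(t)]-\ln n+O(1)\le(\zeta-1)\ln n+O(1).$$
Let $n\to\infty$ and then $\xi\downarrow1$. $\blacksquare$

### B. FCN Case 2: Adaptive Adversary, $\beta>1$

Now a returning packet can be stamped as current again. The adversary loses a file when its injections over a period of length $\delta$ all fail to return, and Lemma 2 puts the probability of this at about $e^{-\kappa_k\delta}$. We show that no strategy avoids this event. We then give a strategy for which no other failure is more likely, up to the exponent.

**Theorem 2.** *Let $\delta=\beta\ln n$ with $\beta>1$.*

*(a) $V(\delta)=O(n^{\kappa_k\beta}\ln n)$.*

*(b) For each fixed $0<\gamma<\kappa_k\beta$, some adaptive adversary has $v=\Omega(n^\gamma)$. If also $\gamma\le1$, a restricted adversary achieves this.*

*In particular, $V(\delta)=n^{\kappa_k\beta+o(1)}$.*

**Proof of (a):** Fix a time $s$, and call a file *old* if it was generated by time $s$. Start a comparison network at time $s$, with the same transmission times and with all regular nodes unmarked and stamped $s$. In this network, an injection by an infected node at time $r>s$ is marked and has stamp $\min\{r,s+\delta\}$.

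Let $m$ count its regular nodes with stamps above $s+\delta$. Once $m=N$, no regular node ever holds a marked packet again. For $\Delta$ to be chosen, let $E_s$ be the event that $m=N$ by time $s+\delta+\Delta$ and that no marked packet returns. This event depends only on the transmissions in $(s,s+\delta+\Delta]$.

*Step 1: On $E_s$, no regular node of the actual network holds an old file from time $s+\delta+\Delta$ on.*

Suppose that the adversary receives an old file with a stamp $u>s$. Consider the first such reception, from node $j$ at time $t$. This copy came along a regular path from an adversarial injection at some time $r>s$. Since the reception is the first of its kind, $u\le\min\{r,s+\delta\}$.

The same path shows that the comparison stamp of $j$ at time $t$ is at least $\min\{r,s+\delta\}$. If that comparison packet were unmarked, it would be a source injection with a regular path to $j$. Its stamp would almost surely be strictly above $\min\{r,s+\delta\}$, which contradicts $U_j(t)=u$. So a marked packet returns, and this is excluded on $E_s$.

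Old files therefore never get stamps above $s+\delta$. Once $m=N$, every regular node has been reached by a source injection made after $s+\delta$, so its actual stamp exceeds $s+\delta$. This proves Step 1.

*Step 2: $\mathbb P(E_s)=\Omega(e^{-\hat\kappa\delta})$ for some $\Delta=O(\ln n)$.*

By Lemma 2 with $G=1$, we have $\mathbb E[IH_{\theta_*}]=e^{-\hat\kappa\delta}$ at time $s+\delta$. By (F1), $\mathbb E[IH_\sigma]=\Omega(e^{-\hat\kappa\delta})$ at that time.

Afterwards, the comparison network makes the moves of the silent mode and one extra kind of move. Each rank $j>m$ receives, at rate $k\nu$, a marked packet that takes rank $m+1$. This leaves $m$ unchanged. By (4), it multiplies $H_\sigma$ by at least $w_{m+1}(1)\ge1-k/(m+\sigma+1)$.

Take $G(m)=\exp(-k^2/(m+\sigma))$, so that
$$\frac{G(m+1)}{G(m)}-1\ge\frac{k^2}{(m+\sigma)(m+\sigma+1)}.$$
By (3), the drift of $IH_\sigma G(m)$ is at least its value times
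$$\nu(N-m)(m+\sigma)\frac{k^2}{(m+\sigma)(m+\sigma+1)}-k\nu(N-m)\frac{k}{m+\sigma+1}=0.$$
This process is therefore a submartingale. It is bounded above by $I$, and $G(0)$ is bounded away from zero. Hence no marked packet ever returns with probability at least $2p_0$, where $p_0=ce^{-\hat\kappa\delta}$ for a constant $c>0$.

The time for $m$ to go from $0$ to $N$ is a sum of independent exponentials with rates $\nu(N-m)(m+\sigma)\ge1/2$. Their means sum to $O(\ln n)$. The moment generating function of this time at $1/4$ is thus $n^{O(1)}$. For a suitable $\Delta=O(\ln n)$, the time exceeds $\Delta$ with probability at most $p_0$. Therefore $\mathbb P(E_s)\ge p_0$.

Finally, divide the time before $t$ into intervals of length $\delta+\Delta$, going backward. Their events $E_s$ are independent. By Step 1, $\mathbb E[X_j(t)]\le(\delta+\Delta)/p_0$, and (6) gives (a). $\blacksquare$

For (b), the packets must return early enough to be reused. Put $L=2k$ and $K=\lceil\sqrt{\ln n}\rceil$. Choose a fixed integer $B$ and a fixed $\eta>0$ such that
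$$\beta\,\frac{B-L-2}{B+1}\ge1+\eta,\qquad\kappa_k\beta\,\frac B{B+1}>\gamma.\tag{8}$$
Let $h=\delta/(B+1)$, and let slot $i$ be the interval $(ih,(i+1)h]$. Call slot $i$ *good* if, in the reference network, some packet injected by an infected node during slot $i$ returns by the deadline $(i+B-1)h$. Otherwise call it *bad*. A *window* is a sequence of $B^3$ consecutive slots.

**Lemma 4.** *For $1\le d\le B$, a given window has at least $d$ bad slots with probability at most $n^{o(1)}e^{-\kappa_khd}$. The bound is uniform over windows.*

**Proof:** We work in the reference network. Let $\tau_i$ be the first time at which at least $N/2$ regular nodes have stamps above $(i+1)h$. We distinguish two further kinds of slot.

- Slot $i$ is *lost* if $\tau_i$ is at most its deadline and none of its adversarial injections returns before $\tau_i$.
- Slot $i$ is *slow* if, at its end, fewer than $K$ regular nodes have stamps from that slot.

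*Step 1: Outside an event of probability $n^{-\omega(1)}$, every bad slot in the window is lost or is followed by $L$ slow slots.*

Suppose that one of the slots $i+1,\dots,i+L$ is not slow. Then at least $K$ regular nodes have stamps above $(i+1)h$ at time $(i+L+1)h$. By (8), at least $(1+\eta)\ln n$ time remains before the deadline of slot $i$.

The number $m$ of these nodes grows at rate at least $\nu m(N-m)$. For $K\le m<N/2$, these rates are at least $K/3\to\infty$, and their reciprocals sum to at most $\ln n+O(1)$. For each fixed $x>0$, the time to reach $N/2$ thus has moment generating function at most $n^{x+o(1)}$ at $x$. The deadline is missed with probability at most $n^{-x\eta+o(1)}$, and $x$ is arbitrary. If $\tau_i$ meets the deadline and slot $i$ is bad, then slot $i$ is lost.

*Step 2: Let $J$ and $S$ be disjoint sets of slots in the window extended by $L$ slots. Then*
$$\mathbb P(\text{all slots of }J\text{ are lost and all slots of }S\text{ are slow})\le n^{o(1)}e^{-\hat\kappa h|J|-kh|S|}.\tag{9}$$

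Start at the beginning of the window with no marks. In slots of $J$, mark the adversarial injections and use $\theta=\theta_*$. In all other slots, leave them unmarked and use $\theta=\sigma+k$. For each $i\in J$, erase the marks of slot $i$ at time $\tau_i$.

During a slot of $S$, let $m$ count the regular nodes with stamps from that slot, and put
$$G(m)=\mathbb 1\{m<K\}\prod_{l=0}^{m-1}\frac{l+1/2}{l+\sigma+k}.$$
For large $n$ and $m<K$, Lemma 2 gives
$$R\,\big(G(m+1)-G(m)\big)\le-\nu(N-m)\big(\sigma+k-\tfrac12\big)G(m)\le-kG(m).$$
Also, $G(0)=1$ and $\mathbb 1\{m<K\}\le(2k+2)^KG(m)$. Outside the slots of $S$, put $G=1$.

Let $t_J$ and $t_S$ be the times spent so far in slots of $J$ and of $S$. Define
$$Z=IH_\theta\,G\,e^{\hat\kappa t_J+kt_S}\,\mathbb 1\{\text{all completed slots of }S\text{ were slow}\}.$$
By (3), $Z$ has nonpositive drift, apart from the changes we make at slot boundaries and erasures. By (F1), (F2) and the last bound on $G$, each such change multiplies $Z$ by at most $C(2k+2)^K=n^{o(1)}$, where $C$ is a constant. Dividing by this factor at every change gives a supermartingale that starts at $1$.

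Only a bounded number of changes occur up to the last deadline of the extended window. At that time, therefore, $\mathbb E[Z]\le n^{o(1)}$. On the event in (9), all marks have been erased by then and $I=1$, so $Z=e^{\hat\kappa h|J|+kh|S|}$. This proves (9).

*Step 3: Counting bad slots.*

Let $S$ now be the set of slow slots in the extended window. Let $J$ be the set of slots in the window that are lost and not slow. Outside the exceptional event of Step 1, each bad slot not in $J\cup S$ immediately precedes its own run of $L$ slots of $S$. So there are at most $|J|+(1+1/L)|S|$ bad slots.

Since $k-\kappa_k>1/2\ge\kappa_k/L$, having $d$ bad slots implies $\kappa_k|J|+k|S|\ge\kappa_kd$. Sum (9) over the bounded number of such pairs $(J,S)$, and use (6). $\blacksquare$

**Proof of Theorem 2(b):** The adversary works in cycles of length $T$, where $T$ is a multiple of $h$ in $[n^\gamma/2,n^\gamma]$.

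In the first slot of a cycle, it is silent and stores each packet that arrives from a regular node, replacing the previous one. It keeps the last of these files for the rest of the cycle, together with the largest stamp $M$ with which that file has since been received. A later slot $i$ is *active* if $M\ge(i-B)h$ at its start. In active slots, all infected nodes send the file with the current time. This is allowed, because $M+\delta\ge(i+1)h$. In other slots, they are silent.

If slot $i$ is active and good, Lemma 3(a) gives $M>ih$ by time $(i+B-1)h$. Within a cycle, we thus have
$$\text{slot }i\text{ is active and good}\ \Longrightarrow\ \text{slots }i+B-1\text{ and }i+B\text{ are active}.\tag{10}$$

Call $B$ consecutive active slots a *full run*. Implication (10) has two consequences.

1. Suppose that slot $i$ is active and slots $i,\dots,i+B(B-1)$ are good. Applying (10) $B-1$ times shows that slots $i+(B-1)^2,\dots,i+B(B-1)$ form a full run.

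2. Suppose that a window starts with a full run and has fewer than $B$ bad slots. Some residue class modulo $B$ has no bad slot in the window, so all its slots in the window are active. Cut the window into $B$ blocks of $B^2$ slots. Some block has no bad slot, and one of its first $B$ slots is active. By the first consequence, the window contains another full run that starts later.

Consider the stored packet at the end of the first slot. Provided that a packet arrived in this slot, its claimed age is at most the time since that arrival plus the value of $Y^0$ at its sender. The arrival times are independent of $Y^0$, so this bound has mean at most $\ln n+O(1)$. Since $Bh\ge(1+\eta)\ln n$, Markov's inequality shows that the second slot is active with probability at least $\eta/(1+\eta)-o(1)$.

By Lemma 4 with $d=1$, the window starting at the second slot has no bad slot with probability $1-o(1)$. By Lemma 4 with $d=B$ and (8), the probability that some window starting in the cycle has $B$ or more bad slots is at most
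$$T\,n^{-\kappa_k\beta B/(B+1)+o(1)}=o(1).$$

The two consequences now apply repeatedly. With probability bounded away from zero, every window within the cycle contains an active slot. A constant fraction of the second half of the cycle is then active, and in those slots the file has age at least $T/2-h$. Lemma 3(b) gives $v=\Omega(T)$.

This adversary stores only one packet. To make it restricted, let it accept any source update and then stay silent until the next cycle. If $\gamma\le1$, a cycle has no such update with probability $e^{-kT/n}\ge e^{-k}$. The events used above are determined by the other Poisson processes, so the bound loses only a constant factor. $\blacksquare$

### C. FCN Case 3: Oblivious Adversary

The attack of Case 2 keeps returning copies of one file and rejects everything else. We now show that an oblivious adversary cannot add up its lies in this way.

**Theorem 3.** *Under every oblivious adversary, each regular node satisfies*
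$$\mathbb E[X_j(t)]\le\ln n+\frac{kn}{n-1}\,\delta+O(1).$$
*Moreover, $V_{\rm obl}(\delta)=\Theta(\ln n+\delta)$ for $0\le\delta\le n$.*

**Proof:** By (1) and Lemma 1, the upper bound follows from $\mathbb E[b_j(t)]\le kn\nu$, which we prove by a switching argument.

The transmissions, with their labels and shifts, form a Poisson process $\omega$. Let $e$ be an adversarial injection into node $i$ at time $s$. Let $e'$ be a source injection into the same node at the same time. Run the network on $\omega\cup\{e\}$, with stamps $U$, and on $\omega\cup\{e'\}$, with stamps $U'$. We claim that after time $s$, every node $x$ satisfies one of the following.

- (A) $U'_x\ge U_x$, and in the second run $x$ holds the file generated by $e'$.
- (B) $U'_x=U_x$, and in the first run the history at $x$ does not contain $e$.

Just after $s$, node $i$ satisfies (A) and all other nodes satisfy (B). A later source update puts its recipient in (B).

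Consider a later transmission from $x$ to $y$. The offered stamps satisfy $o'\ge o$, with equality if $x$ satisfies (B). If both runs reject the packet, $y$ keeps its property. If both accept it, $y$ inherits the property of $x$. The runs can disagree only when stamps are compared, and there are two cases.

- If only the second run accepts, then $o'>U_y'\ge U_y\ge o$. So $x$ satisfies (A), and afterwards $y$ does too.
- If only the first run accepts, then $U_y'\ge o'\ge o>U_y$. So $y$ satisfies (A), both before and after.

This proves the claim. In particular, if $e$ is in the history at $j$ in the first run, then $j$ holds the file of $e'$ in the second.

Let $f(i,s)$ be the probability that $j$ holds the file of $e'$ at time $t$ in the second run. Adversarial injections into $i$ have rate $k\nu$, and source injections have rate $1/n$. The Mecke formula gives
$$\mathbb E[b_j(t)]\le k\nu\sum_i\int_0^tf(i,s)\,ds,\qquad\frac1n\sum_i\int_0^tf(i,s)\,ds\le1.$$
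The second inequality holds because the file at $j$ was generated by at most one source injection. Hence $\mathbb E[b_j(t)]\le kn\nu$.

The lower bound for $\delta\le5\ln n$ follows from Theorem 1. For $5\ln n<\delta\le n$, let node $n$ accept each packet from a regular node with probability $1/\delta$ and reject it otherwise. Let it always use the shift $\delta$.

Its buffer is then refilled at rate at most $2/\delta$, and from regular nodes at rate at least $1/(2\delta)$. At a time $r\ge\delta$, with probability at least $1/(8e)$, the last refill came from a regular node during $[r-\delta/2,r-\delta/4]$. Given this, Lemma 1 and Markov's inequality show that the packet had claimed age at most $\delta/2$ on arrival with probability at least $1/2$. In that event, node $n$ would use the stamp $r$, and $A(r)\ge\delta/4$. Lemma 3(b) gives $v=\Omega(\delta)$. $\blacksquare$

### D. Key Insights

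Since $\kappa_1=(3-\sqrt5)/2$, $\kappa_2=1$, and $\kappa_k$ increases with $k$, Theorems 1–3 give the smallest lie that forces age $\Omega(n)$.

| Adversary | Smallest lie |
|---|---|
| oblivious, any fixed $k$ | $\Theta(n)$ |
| adaptive or restricted, $k=1$ | $\big(\frac{3+\sqrt5}2+o(1)\big)\ln n$ |
| adaptive or restricted, any fixed $k\ge2$ | $(1+o(1))\ln n$ |

One infected node thus has two thresholds. The age becomes polynomial at $\ln n$, and linear at about $2.618\ln n$. A second cooperating node merges the two thresholds, and no further fixed number of nodes lowers them.

## IV. MITM Attack on Fully Connected Network

In the MITM attack of [8], all $n$ nodes follow the protocol. The adversary intercepts the source updates meant for node $n$, and transmits only to that node.

This adversary hears nothing from the network, so every history has $b_j\le1$. Lemma 1 applies to nodes $1,\dots,n-1$. By (1), under any adaptive strategy these nodes satisfy
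$$\mathbb E[X_j(t)]\le\ln n+\delta+O(1).$$
The linear age obtained in [8] for this attack therefore requires $\delta=\Omega(n)$.

## V. Unidirectional Ring Network

In the URN of [8], each node transmits to its successor at rate $1$, and only node $n$ is infected. A forged packet can return only by going around the whole ring.

**Theorem 4.** *In the URN, under any adaptive adversary with $\delta\le n/4$, each regular node $m$ satisfies*
$$\mathbb E[X_m(t)]\le2\delta+O\big(\sqrt n+n/m\big).$$

**Proof:** The claimed age $Y_m(t)$ is at most the age of node $m$ when node $n$ is silent. By time reversal, the mean of that age increases with $t$. Its limit, computed in [8, URN Case 2], is
$$\sum_{j=1}^{m-1}\prod_{l=1}^j\frac1{1+l/n}+\frac nm\prod_{l=1}^{m-1}\frac1{1+l/n}=O\big(\sqrt n+n/m\big).$$

Go backward from time $t$. Take the last ring transmission into $m$, then the last earlier one into its predecessor, and so on. The number of steps taken within time $x$ is a unit rate Poisson process $\Pi(x)$. No history of duration $x$ that ends at $m$ has more than $\Pi(x)$ ring transmissions.

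A history with $b$ adversarial transmissions has at least $(b-1)n$ ring transmissions. With $W=\sup_{x\ge0}(\Pi(x)-2x)$, this gives $b_m\le1+(2X_m+W)/n$. Since $e^{\Pi(x)-2x}$ is a supermartingale, $\mathbb P(W\ge y)\le e^{-y}$, and so $\mathbb E[W]\le1$.

By (1), $X_m\le Y_m+\delta+X_m/2+W/4$. Rearranging and taking expectations completes the proof. $\blacksquare$

Reference [8] forces age $\Theta(n)$ at the nodes $m=O(\sqrt n)$. By Theorem 4, doing so at any $m=\omega(1)$ requires lies of order $n$.

## VI. Conclusion

We determined how far the lies in the attacks of [8] can be shortened while still causing linear age. They must remain of order $n$ for oblivious adversaries in the FCN, for the MITM attack, and for nodes at growing distance from the adversary in the URN. For an adaptive adversary with a fixed number of nodes in the FCN, logarithmic lies suffice. We found the sharp constant for linear age, the threshold $\ln n$ at which damage begins, and the exponent of the worst-case age above it.

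We did not treat the window $\delta=(1+o(1))\ln n$ or a growing number of infected nodes. For restricted adversaries, our attack is analyzed only up to linear age. Our results concern the standard acceptance rule, and make no claim about whether the attack can be detected.
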